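# Change of Type in Nonlocal Wasserstein Hamiltonian Dynamics: A Mach Number Criterion and Gevrey Geodesics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Cauchy problem for the damped Hamiltonian flow of the Kullback–Leibler divergence in the nonlocal Wasserstein geometry, with logarithmic-mean mobility and an $\alpha$-stable jump kernel on the torus. The system changes type, and the change is detected by an explicit nonlocal Mach number $M$. If $M<1$ everywhere, the flow is locally well posed. If $M>1$ somewhere, generic smooth data have no smooth solution on any time interval. For a low-temperature target, the flow started from rest with the spectrally optimal damping crosses $M=1$, and arbitrarily small smooth perturbations of the data then destabilize it. For the geodesic equation the threshold is zero. A nonconstant smooth geodesic passes through a given density with a given potential if and only if both belong to the Gevrey class of order $2/\alpha$.

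## 1 Introduction

Nonlocal Wasserstein metrics allow probability mass to jump between distant points. Following Maas's construction for finite Markov chains [3], Erbar [2] showed that the fractional heat equation is the gradient flow of the entropy in such a metric when the mobility is the logarithmic mean. Zheng, Gao and Duan [1] combined this geometry with the inertial dynamics of [4, 5] to sample multimodal distributions. They derived a continuum Hamiltonian system, discretized it on a sparse graph, and proved convergence near equilibrium on each fixed graph. Their linearized analysis selects the damping $\gamma^*=2\sqrt{\lambda_1}$, where $\lambda_1$ is the spectral gap.

We ask whether the continuum system behind this sampler has solutions. On a finite graph, local solvability follows from ODE theory [8]. In the continuum, Erbar constructed minimizing geodesics between given endpoints, and Slepčev and Warren [6] studied the distance through Hamilton–Jacobi subsolutions. Chen, Duan and Huang [7] recently developed a covariant and Hamiltonian calculus on smooth positive densities, taking the fields to be smooth. We know of no existence or nonexistence theorem for the initial value problem with a stable kernel.

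The answer resembles the Taylor sign condition for water waves [9, 10]. For first-order differential systems, Métivier [11] proved nonexistence and Hadamard instability when hyperbolicity fails. Lerner, Nguyen and Texier [12] and Morisse [13] treated data for which it is lost instantly. Elliptic smoothing is also familiar in mean field planning problems [15]. These results do not cover the present system, which has fractional order and whose type at one point depends on the whole state.

We obtain three results. First, we identify the sign condition, prove local well-posedness when it holds, and prove generic nonexistence when it is reversed. Second, we determine exactly which data lie on a smooth geodesic of Erbar's metric. In particular, the manifold of smooth densities used in [7] has no exponential map. Third, we show that the sampler reaches the ill-posed region from rest. The resulting instability affects an open dense set of nearby data, although these data are strictly hyperbolic.

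Several tools are borrowed. The elliptic estimate rests on the Lasry–Lions identity [14], and the exponential weights follow Foias and Temam [17]. A Cauchy–Kovalevskaya argument was used to pass through a loss of the Rayleigh–Taylor sign in [18]. The instability proof combines a Friedrichs-type estimate for equations of mixed type [19], a counting argument in the spirit of Mandache [20], and the symplectic form.

Section 2 introduces the system and its Mach number. Section 3 states the results on the Cauchy problem, and Section 4 treats low-temperature sampling. Section 5 discusses limitations. The proofs are in the appendices.

## 2 Nonlocal Hamiltonian Dynamics and the Mach Number

### 2.1 Preliminaries

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carry normalized Lebesgue measure, and identify functions on it with periodic functions on $\mathbb R^d$. Fix $0<\alpha<2$ and put $a=\alpha/2$. The kernel $J(x,dy)=c_{d,\alpha}|x-y|^{-d-\alpha}dy$ on $\mathbb R^d$ is normalized so that
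$$\Lambda g(x)=\mathrm{p.v.}\int(g(x)-g(y))\,J(x,dy)$$
has symbol $|k|^\alpha$. The logarithmic mean is $\theta(s,t)=\int_0^1s^{1-p}t^p\,dp$. For $\kappa,\gamma\ge0$ and smooth $f$, consider
$$
\begin{cases}
\partial_t\rho(x)=\mathrm{p.v.}\displaystyle\int(\Phi(x)-\Phi(y))\,\theta(\rho(x),\rho(y))\,J(x,dy),\\[8pt]
\partial_t\Phi(x)+\gamma\Phi(x)=-\dfrac12\displaystyle\int(\Phi(x)-\Phi(y))^2\,\partial_1\theta(\rho(x),\rho(y))\,J(x,dy)-\kappa\log\rho(x)-f(x).
\end{cases}\tag{2.1}
$$
For $\kappa=1$ this is the system of [1, Proposition 2.2] with target $\pi\propto e^{-f}$, up to adding a function of time to $\Phi$. For $\kappa=\gamma=0$ and $f=0$ it is the geodesic equation of the nonlocal Wasserstein metric.

A *state* is a pair $U=(\rho,\Phi)$ with $\rho>0$ and $\int\rho=1$. The smooth states form a Baire space $\mathcal S$ in the $C^\infty$ topology. We write $|\cdot|_s$ for the $H^s$ norm and set
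$$X^s=H^s\times H^{s+a},\qquad\|(r,\psi)\|_s^2=|r|_s^2+|\psi|_{s+a}^2,\qquad s_0=d+7,\qquad m_0=2s_0+4.$$
A *regular solution of size $K\ge1$* is a continuous solution of (2.1) on a compact time interval with $\|U(t)\|_{m_0}\le K$ and $\rho\ge1/K$. Every smooth positive solution is regular.

The Gevrey class $\mathcal G$ of order $2/\alpha$ consists of the functions $g$ with $\sum_ke^{2\sigma|k|^a}|\hat g(k)|^2<\infty$ for some $\sigma>0$. It contains the analytic functions and is stable under composition with them.

### 2.2 Linearization away from equilibrium

Write (2.1) as $\dot U=F(U)-(0,\gamma\Phi+f)$. As in [1], $F=(\delta\mathcal H/\delta\Phi,-\delta\mathcal H/\delta\rho)$, where
$$\mathcal H(U)=\frac14\iint(\Phi(x)-\Phi(y))^2\theta(\rho(x),\rho(y))\,J(x,dy)\,dx+\kappa\int(\rho\log\rho-\rho).$$
The entropy is convex in $\rho$, while the kinetic energy is concave in $\rho$. Their competition is measured by the *Mach number* $M=M[\rho,\Phi]\ge0$, defined by
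$$
\begin{aligned}
M(x)^2&=-\frac{\rho(x)}2\int(\Phi(x)-\Phi(y))^2\,\partial_1^2\theta(\rho(x),\rho(y))\,J(x,dy)\\
&=\frac12\int_0^1p(1-p)\int(\Phi(x)-\Phi(y))^2\Big(\frac{\rho(y)}{\rho(x)}\Big)^pJ(x,dy)\,dp .
\end{aligned}\tag{2.2}
$$
The map $U\mapsto M$ is continuous from $X^{s_0}\cap\{\rho>0\}$ to $C(\mathbb T^d)$. If $\Phi$ is not constant, then $M>0$ at every point. A state is *subcritical* if $\max M^2<\kappa$ and *supercritical* if $\max M^2>\kappa$.

We say that an operator has order $\nu$ if it is bounded from $H^{s+\nu}$ to $H^s$ for $|s|\le2$.

**Proposition 2.1 (Linearization).** *For $U\in X^{s_0}$ with $\rho>0$,*
$$DF(U)(r,\psi)=(Br+L\psi,\,-Qr-B^*\psi),\qquad Q=\frac{\kappa-M^2}{\rho}+Q'.$$
*Here $B$ and $B^*$ have order $(\alpha-1)_+$, the operator $Q'$ has order $\alpha-2$, and*
$$\langle L\psi,\psi\rangle=\frac12\iint(\psi(x)-\psi(y))^2\theta(\rho(x),\rho(y))\,J(x,dy)\,dx .$$

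*Proof.* See Appendix A. ∎

**Remark 2.1.** Freezing coefficients suggests that high frequencies evolve like $e^{\lambda t}$ with $\lambda^2\approx(M^2-\kappa)|k|^\alpha$. At equilibrium $M=0$, so the linearization in [1] does not see the change of sign. For a fixed smooth state, $M^2\to|\nabla\Phi|^2/6$ as $\alpha\to2$, which explains the name. The formal limit of (2.1) with $\kappa=1$ is isothermal Euler flow, which is hyperbolic at every speed. In that limit $Q'$ reaches order zero and cancels the term $-M^2/\rho$.

## 3 Well-posedness Analysis

### 3.1 Subcritical states

**Theorem 3.1 (Local well-posedness).** *Let $m\ge m_0$ be an integer and let $U_0\in X^m$ be a subcritical state. Then (2.1) has a unique regular solution on some interval $[0,T]$, and this solution is subcritical and bounded in $X^m$. The time $T$ is independent of $m$ and uniform on an $X^{m_0}$-neighborhood of $U_0$. Solutions with data in that neighborhood satisfy*
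$$\sup_{0\le t\le T}\|U^1(t)-U^2(t)\|_0\le C\|U^1(0)-U^2(0)\|_0 .$$
*Smooth data give smooth solutions, with continuous dependence in $C^\infty$.*

*Proof.* See Appendix B.1. ∎

### 3.2 Supercritical states

Where $M^2>\kappa$, solutions become smooth, and their data obey a one-sided constraint.

**Proposition 3.1 (Local smoothing).** *Let $U$ be a regular solution of size $K$ on $[0,T]$, with $M^2\ge\kappa+1/K$ on $[0,T]\times\Omega$ for an open set $\Omega\subset\mathbb T^d$. Let $\chi\in C_c^\infty(\Omega)$ and let $m\ge m_0$ be an integer.*

*(i) On each compact subinterval of $(0,T)$ one has $\|\chi U(t)\|_m\le C$.*

*(ii) If $U_0=U(0)$ is smooth, then*
$$\int\chi^2\,\partial_{x_1}^{m+1}\rho_0\;\partial_{x_1}^{m+1}\Phi_0\,dx\le C.\tag{3.1}$$

*The constants depend on the solution only through $K$ and, in (ii), an upper bound for $\|U_0\|_m$.*

**Theorem 3.2 (Generic nonexistence).** *The supercritical smooth states for which (2.1) has a regular solution on some interval $[0,T]$, $T>0$, form a meagre subset of $\mathcal S$.*

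*Proof of Proposition 3.1 and Theorem 3.2.* See Appendix B.2. ∎

The supercritical states form an open set, so Baire-generic data in that set have no regular solution. This holds for every damping and every smooth target.

### 3.3 Gevrey data and geodesics

**Theorem 3.3 (Gevrey threshold).** *Let $f\in\mathcal G$.*

*(i) Every state $U_0\in\mathcal G\times\mathcal G$ is the value at $t=0$ of a smooth solution on some interval $[-T,T]$, with values in $\mathcal G\times\mathcal G$.*

*(ii) If $U$ is a regular solution on $[-T,T]$ and $\min M[U(0)]^2>\kappa$, then $U(0)\in\mathcal G\times\mathcal G$.*

*Proof.* See Appendix B.3. ∎

**Corollary 3.1 (Geodesics).** *Let $(\rho_0,\Phi_0)$ be a state with $\Phi_0$ nonconstant. The geodesic equation has a regular solution through this state on some interval $[-T,T]$ if and only if $\rho_0,\Phi_0\in\mathcal G$. The smooth states that admit even a forward regular geodesic form a meagre subset of $\mathcal S$.*

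*Proof.* Here $\kappa=0$, and $\min M>0$ whenever $\Phi_0$ is nonconstant. Such states are open and dense in $\mathcal S$. Apply Theorems 3.2 and 3.3. ∎

Thus a smooth density outside $\mathcal G$ is not an interior point of any nonconstant regular geodesic. In the classical $W_2$ geometry, every smooth state lies on a smooth geodesic.

**Remark 3.1 (Other means).** The proofs of Theorems 3.1–3.3 remain valid if $dp$ is replaced, in $\theta$ and in (2.2), by any probability measure on $[0,1]$ invariant under $p\mapsto1-p$. This covers the geometric mean. It also covers the arithmetic mean, for which $M\equiv0$. With that mobility and $\kappa>0$, every smooth state is subcritical.

## 4 Low-Temperature Sampling

Take $\kappa=1$ and $f=\beta V$, where $V\in\mathcal G$ is nonconstant and $\beta\to\infty$. Fix a positive probability density $\rho_*\in\mathcal G$, and put $\mu=M[\rho_*,V]>0$. The damping $\gamma$ may depend on $\beta$.

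### 4.1 Effect of damping

The continuum counterpart of the spectral gap in [1] is
$$\lambda_1=\inf_{\varphi\ \text{nonconstant}}\frac{\frac12\iint(\varphi(x)-\varphi(y))^2\theta(\pi(x),\pi(y))\,J(x,dy)\,dx}{\operatorname{Var}_\pi\varphi}.$$

**Lemma 4.1.** *One has $\lambda_1\le1+\beta\|\partial_{x_1}^2V\|_\infty$. Hence $\gamma^*=2\sqrt{\lambda_1}=O(\sqrt\beta)$.*

**Theorem 4.1 (Change of type from rest).** *Suppose that $\gamma/\beta\to\bar\gamma\in[0,\infty)$, and put $b(\tau)=\int_0^\tau e^{-\bar\gamma s}ds$. Fix $\tau_1>0$. For large $\beta$, the datum $(\rho_*,0)$ has a smooth solution on $[0,\tau_1/\beta]$, and*
$$U(\tau/\beta)\longrightarrow(\rho_*,-b(\tau)V)\quad\text{in }C^\infty,\qquad M[U(\tau/\beta)]\longrightarrow b(\tau)\mu\quad\text{in }C^0,$$
*uniformly for $\tau\in[0,\tau_1]$. In particular, if $\bar\gamma<\max\mu$, the solution becomes supercritical while remaining smooth and positive. The first time $t_c$ at which $\max M=1$ satisfies $\beta t_c\to b^{-1}(1/\max\mu)$.*

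*Proof of Lemma 4.1 and Theorem 4.1.* See Appendix B.4. ∎

Avoiding the transition therefore requires damping of order at least $\beta$. The choice $\gamma=\gamma^*$ gives $\bar\gamma=0$ and $t_c\sim1/(\beta\max\mu)$.

### 4.2 Instability across the transition

The solutions in Theorem 4.1 have size bounded independently of $\beta$. Most nearby smooth data behave differently.

**Theorem 4.2 (Generic instability near rest).** *Suppose that $\gamma/\beta\to0$, and fix $\tau_1>1/\min\mu$. There is a neighborhood $\mathcal O\subset\mathcal S$ of $(\rho_*,0)$, consisting of subcritical states, with the following property. For every $K$ and every $\beta\ge\beta_0(K)$, the data in $\mathcal O$ that have a regular solution of size $K$ on $[0,\tau_1/\beta]$ form a nowhere dense subset of $\mathcal S$.*

*Proof.* See Appendix B.5. ∎

### 4.3 A bimodal example

Let $\rho_*=1$ and $V=\cos2x_1$. Then (2.2) gives
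$$\mu^2=\frac1{12}\big(2V\Lambda V-\Lambda(V^2)\big)=\frac{2^\alpha}{12}\Big(1+(1-2^{\alpha-1})\cos4x_1\Big).$$
For $\alpha=1$, the exponent used in the benchmark comparisons of [1], we get $\mu^2\equiv1/6$. With damping $\gamma^*\le2\sqrt{1+4\beta}$, the flow becomes elliptic on the whole torus at time $(\sqrt6+o(1))/\beta$. Preventing the crossing requires $\gamma\ge(1-o(1))\beta/\sqrt6$.

## 5 Conclusion

The Cauchy problem for (2.1) is governed by the sign of $\kappa-M^2$.

(i) Subcritical data are locally well posed, and generic supercritical data have no regular solution.

(ii) Nonconstant regular geodesics pass exactly through the Gevrey states of order $2/\alpha$ with nonconstant potential.

(iii) At low temperature, the damping that is optimal near equilibrium lets the flow enter the ill-posed region from rest.

The results have several limitations. The exponent $m_0$ is not optimized, and we do not treat weak solutions or non-Gevrey data with $\max M^2=\kappa$. Theorem 4.2 shows that a prescribed bound fails, which need not mean blow-up. Finally, all statements concern the continuum system, so they are compatible with the fixed-graph theorems of [1]. It remains open what the graph dynamics converges to after the transition as the mesh is refined.

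## Appendix A. Linearization and Operator Estimates

**Weighted norms.** A *weight* is an even subadditive function $\phi:\mathbb Z^d\to[0,\infty)$ with $\phi(0)=0$. Put $|g|_{s,\phi}=|e^{\phi(D)}g|_s$, and define $\|W\|_{s,\phi}$ likewise. The constants in this appendix do not depend on $\phi$, and the normalization $\int\rho=1$ is not used.

Let $P(g,g_1,\dots,g_j)$ be a multilinear Fourier multiplier with symbol bounded by $\langle l\rangle^\nu\prod_i\langle l_i\rangle^4$, where $l,l_i$ are the frequencies of $g,g_i$. Since $s_0>6+d/2$, subadditivity and the inequalities of Peetre and Young give
$$|P(g,g_1,\dots,g_j)|_{s,\phi}\le C|g|_{s+\nu,\phi}\prod_i|g_i|_{s_0,\phi},\qquad|s|\le2.\tag{A.1}$$
The weighted space $H^{s_0}$ is a Banach algebra. Hence a bound on $|\log\rho|_{s_0,\phi}$ bounds $|\rho^q|_{s_0,\phi}$ for $q$ in any bounded set.

**Commutators.** Put $T_0=\Lambda$ and $T_n(g_1,\dots,g_n)=[\cdots[\Lambda,g_1],\dots,g_n]$. Then
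$$T_1(\Phi)g=\mathrm{p.v.}\!\int(\Phi(x)-\Phi(y))g(y)\,J(x,dy),\qquad T_2(\Phi,\Phi)g=-\int(\Phi(x)-\Phi(y))^2g(y)\,J(x,dy).$$
The integral formula for $\theta$ yields
$$F(U)=\Big(\int_0^1\rho^{1-p}\,T_1(\Phi)\rho^p\,dp,\ \ \frac12\int_0^1(1-p)\rho^{-p}\,T_2(\Phi,\Phi)\rho^p\,dp-\kappa\log\rho\Big).\tag{A.2}$$

The symbol of $T_n$ is the iterated difference $q_n=\Delta_{\xi_1}\cdots\Delta_{\xi_n}|\zeta|^\alpha$, where $\xi_i$ is the frequency of $g_i$ and $\zeta$ is that of the argument. We claim that
$$|q_2|\le2|\xi_1|^a|\xi_2|^a,\qquad|q_1|\le|\xi_1|^{2a}+2|\xi_1|^a|\zeta|^a,\qquad|q_n|\le C\langle\zeta\rangle^{\alpha-n}\prod_i\langle\xi_i\rangle^3\quad(n\le3).\tag{A.3}$$
The first bound follows by Cauchy–Schwarz from
$$q_2=-\int(1-e^{i\xi_1\cdot z})(1-e^{i\xi_2\cdot z})e^{i\zeta\cdot z}J(0,dz),\qquad\int|1-e^{i\xi\cdot z}|^2J(0,dz)=2|\xi|^\alpha.$$
The second follows from $q_1(\xi;\zeta)=|\xi|^\alpha+q_2(\xi,\zeta;0)$. For the third, use the mean value theorem if $|\zeta|>2\sum|\xi_i|$. Otherwise put $\Xi=\prod\langle\xi_i\rangle$, and use $\langle\zeta\rangle\le C\Xi$ and $|q_n|\le C\Xi^\alpha$.

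By (A.1) and the third bound, $T_n$ composed on either side with multiplications by $H^{s_0}$ functions has order $\alpha-n$.

**Proof of Proposition 2.1.** The block structure comes from the symmetry of $D^2\mathcal H$, and the formula for $\langle L\psi,\psi\rangle$ is the second variation in $\Phi$. Differentiating (A.2) gives
$$
\begin{aligned}
L\psi&=\int_0^1\big[\rho^{1-p}\Lambda(\rho^p\psi)-(\rho^{1-p}\Lambda\rho^p)\,\psi\big]dp,\\
Br&=\int_0^1\big[p\,\rho^{1-p}T_1(\Phi)(\rho^{p-1}r)+(1-p)(\rho^{-p}T_1(\Phi)\rho^p)\,r\big]dp,\\
Qr&=\frac{\kappa-M^2}\rho\,r-\frac12\int_0^1p(1-p)\rho^{-p}\,T_2(\Phi,\Phi)(\rho^{p-1}r)\,dp.
\end{aligned}\tag{A.4}
$$
The term containing $M^2$ arises from the outer factor $\rho^{-p}$ in (A.2). Since $T_1(\Phi)$ is skew-adjoint, $B^*$ has the same form as $B$. The orders follow. ∎

Since $(\alpha-1)_+<a$, $\alpha-2<0$ and $\theta(s,t)\ge\min(s,t)$, interpolation gives, for $W=(r,\psi)$ and every $\varepsilon>0$,
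$$|\langle Br,\psi\rangle|+|\langle Q'r,r\rangle|+|\langle r,\psi\rangle|\le\varepsilon\|W\|_0^2+C_\varepsilon\|W\|_{-1}^2,\qquad\langle L\psi,\psi\rangle\ge c|\psi|_a^2-C\|W\|_{-1}^2.\tag{A.5}$$

**Lemma A.1.** *Suppose that $\|(\log\rho,\Phi)\|_{s_0,\phi}\le K$. The following estimates hold with constants depending on $K$.*

*(i) For $j\ge1$ and $|s|\le1$,*
$$\|D^jF(U)(W_1,\dots,W_j)\|_{s-a,\phi}\le C\|W_1\|_{s,\phi}\prod_{i\ge2}\|W_i\|_{s_0,\phi}.$$

*(ii) If $\phi(k)\le\sigma|k|$, then $\|[e^{\phi(D)},DF(U)]W\|_{-a}\le C\sigma\|W\|_{0,\phi}$.*

*(iii) If $S$ is multiplication by a smooth function or a Friedrichs mollifier $S_\varepsilon$, then $\|[S,DF(U)]W\|_{-a}\le C\|W\|_{-1}$, uniformly in $\varepsilon$.*

*Proof.* (i) Differentiating (A.2) replaces some copies of $\Phi$ by the $\psi_i$, and multiplies powers of $\rho$ by factors $r_i/\rho$. Apply (A.1) with $g=r_1$ or $g=\psi_1$, using the first two bounds in (A.3). In the first component, the order is $a$ in $r_1$ and $2a$ in $\psi_1$. In the second component, it is $0$ in $r_1$ and $a$ in $\psi_1$. These are the required orders. Every other frequency appears with power at most two.

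(ii) Commuting with a multiplier $h(D)$ multiplies these symbols by $h(k)-h(l)$, where $k=l+\sum l_i$. Now use
$$|e^{\phi(k)}-e^{\phi(l)}|\le\sigma|k-l|\,e^{\phi(l)+\phi(k-l)}.$$

(iii) For a mollifier, argue in the same way with $|h(k)-h(l)|\le C\langle k-l\rangle/\langle l\rangle$. Commuting with a smooth function removes the multiplication operators in (A.4) and replaces $T_n$ by $-T_{n+1}$. The commutators with $L,B,B^*,Q$ thus have orders $\alpha-1,\alpha-2,\alpha-2,\alpha-3$. These suffice because $a<1$. ∎

**Higher derivatives.** Let $\partial$ denote any coordinate derivative. Since $F$ commutes with translations,
$$\partial^nF(U)=DF(U)\partial^nU+R_n(U).$$
Here $R_n$ is a sum of terms $D^jF(U)(\partial^{n_1}U,\dots,\partial^{n_j}U)$ with $n_1\le n-1$ and $n_i\le n/2$ for $i\ge2$. Lemma A.1(i) gives
$$\|R_n(U)\|_{s-a,\phi}\le C\|U\|_{n-1+s,\phi}\quad(0\le s\le1),\qquad\|F(U)\|_{n-a,\phi}\le C(1+\|U\|_{n,\phi}),\tag{A.6}$$
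where $C$ depends on $n$, $K$ and $\|U\|_{s_0+n/2,\phi}$. Note that $s_0+n/2\le n-2$ for $n\ge m_0$. The same expansion gives, for $n\ge2s_0$,
$$\|DF(U)W\|_{n-a,\phi}\le C(n,K,\|U\|_{n,\phi})\,\|W\|_{n,\phi}.\tag{A.7}$$
In particular, regular solutions are $C^1$ in time with values in $X^{m_0-2}$.

**The Hessian.** For $W=(r,\psi)$ and $W'=(r',\psi')$, put
$$\omega(W,W')=\langle r,\psi'\rangle-\langle\psi,r'\rangle,\qquad\mathcal Q_U(W,W')=\omega(DF(U)W,W').$$
The form $\mathcal Q_U=D^2\mathcal H(U)$ is symmetric, and its quadratic form is
$$\mathcal Q_U(W)=\langle L\psi,\psi\rangle+2\langle Br,\psi\rangle+\langle Qr,r\rangle .$$
We have $|\omega(W,W')|\le\|W\|_{-a}\|W'\|_0$. By Lemma A.1(i), the map $U\mapsto\mathcal Q_U$ is therefore smooth from $X^{s_0}\cap\{\rho>0\}$ to the bounded forms on $X^0$.

Let $\mathcal A(t)$ be an operator $DF(U(t))$, or an average of such operators, and let $\mathcal Q(t)$ be the corresponding form. Since $\mathcal Q(W,\mathcal AW)=\omega(\mathcal AW,\mathcal AW)=0$,
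$$\dot W=\mathcal AW+G\quad\Longrightarrow\quad\frac d{dt}\mathcal Q(W)=\dot{\mathcal Q}(W)+2\mathcal Q(W,G).\tag{A.8}$$
The difference $W=U^1-U^2$ of two solutions satisfies this equation with $\mathcal A=\int_0^1DF(U^2+sW)\,ds$ and $G=-\gamma(0,\psi)$.

## Appendix B. Proofs of the Main Results

### B.1 Local well-posedness

**Proof of Theorem 3.1.** Choose a ball $\mathcal B\subset X^{s_0}$ about $U_0$ on which $\rho$ and $\kappa-M^2$ have positive lower bounds. By (A.5),
$$\mathcal Q_U(W)\ge c\|W\|_0^2-C\|W\|_{-1}^2,\qquad U\in\mathcal B.\tag{B.1}$$
For a large constant $C_m$, the energy
$$\mathcal E_m=\sum_{i=1}^d\mathcal Q_U(\partial_{x_i}^mU)+C_m\|U\|_{m-1}^2$$
is therefore comparable to $\|U\|_m^2$ on $\mathcal B$.

Let $P_N$ project onto the frequencies $|k|\le N$. Solve the ODE
$$\dot U=P_N\big(F(U)-(0,\gamma\Phi+f)\big),\qquad U(0)=P_NU_0.$$
The cancellation in (A.8) persists, because $\omega(Y,P_NY)=0$ for every $Y$. Apply it to $W=\partial^mU$, whose forcing is $P_N(R_m(U)-(0,\gamma\partial^m\Phi+\partial^mf))$. By (A.6) with $s=a$, as long as $U\in\mathcal B$,
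$$\|\dot U\|_{s_0}\le C,\qquad\dot{\mathcal E}_m\le C(1+\mathcal E_m),\qquad C=C(m,\|U\|_{m-2}).$$
For $m=m_0$, these inequalities give a time $T$, independent of large $N$, up to which $U$ is bounded in $X^{m_0}$ and stays in a smaller ball. Induction on $m$ bounds the higher norms on the same interval. Arzelà–Ascoli gives a subsequence converging in $C([0,T];X^{m_0-1})$, and (A.7) shows that the limit solves (2.1).

For two regular solutions in the convex set $\mathcal B$, the averaged form also satisfies (B.1). By (A.8) and Lemma A.1(i), their difference satisfies
$$\frac d{dt}\big(\mathcal Q(W)+C\|W\|_{-1}^2\big)\le C'\|W\|_0^2.$$
Gronwall's inequality gives the Lipschitz bound and, by continuation, uniqueness. Interpolation with the higher bounds gives continuity in $C^\infty$. ∎

### B.2 Local smoothing and nonexistence

For $Z=(r,\psi)$, put $\mathcal P(Z)=\langle r,\psi\rangle$.

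**Lemma B.1.** *Let $U$ be a regular solution of size $K$ with $M^2\ge\kappa+1/K$ on $[t_0,t_1]\times\Omega$. Let $Z=(r,\psi)\in C^1([t_0,t_1];X^1)$ be supported in $\Omega$ and satisfy*
$$\dot Z=DF(U)Z-\gamma(0,\psi)+G.\tag{B.2}$$
*Then*
$$\mathcal P(Z(t_0))-\mathcal P(Z(t_1))+c\int_{t_0}^{t_1}\|Z\|_0^2\,dt\le C\int_{t_0}^{t_1}\big(\|Z\|_{-1}^2+\|G\|_{-a}^2\big)dt.$$

*Proof.* The terms containing $B$ cancel, leaving
$$\frac d{dt}\mathcal P(Z)=\langle L\psi,\psi\rangle+\int\frac{M^2-\kappa}\rho\,r^2-\langle Q'r,r\rangle-\gamma\mathcal P(Z)+\langle G_1,\psi\rangle+\langle r,G_2\rangle.$$
The last two terms together are bounded by $\|G\|_{-a}\|Z\|_0$. Apply (A.5) and integrate. ∎

**Proof of Proposition 3.1.** Let $I=(0,T)$ in case (i) and $I=[0,T)$ in case (ii). We prove by induction on $m$ that
$$\int_{I'}\|\chi U\|_m^2\,dt+\sup_{I'}\|\chi U\|_{m-1}\le C\tag{B.3}$$
for all $\chi\in C_c^\infty(\Omega)$ and all compact intervals $I'\subset I$. In case (ii), $C$ may depend on a bound for $\|U_0\|_m$. The case $m=m_0$ is the hypothesis. Assume (B.3) for $m$, and put $n=m+1$.

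*Step 1: Localization.* Choose $\eta\in C_c^\infty(\Omega)$ with $0\le\eta\le1$ and $\eta=1$ on an open neighborhood $\Omega'$ of $\operatorname{supp}\chi$. Put
$$\tilde U=\eta U+(1-\eta)(1,0),\qquad Z=\chi\partial^nU=\chi\partial^n\tilde U.$$
Expanding the commutators in (A.2) gives a finite sum
$$F(U)=\int_0^1\sum_jA_j(U)\,\Lambda\Psi_j(U)\,dp-(0,\kappa\log\rho),$$
where $A_j$ and $\Psi_j$ are smooth pointwise functions of $(p,\rho,\Phi)$.

Let $h_j=\Lambda(\Psi_j(U)-\Psi_j(\tilde U))$. The kernel of $\Lambda$ is smooth off the diagonal. Hence every spatial derivative of $h_j$ is bounded on $\operatorname{supp}\chi$ in terms of $K$. On $\Omega'$ we have
$$F(U)=F(\tilde U)+\int_0^1\sum_jA_j(\tilde U)\,h_j\,dp.\tag{B.4}$$

Write $\simeq$ for equality up to a term whose $X^{-a}$ norm is at most $C(1+\|\tilde U\|_m)$. The constant may depend on $\|\tilde U\|_{m-1}$, which is controlled by (B.3). Differentiate (B.4), and use (A.6), Lemma A.1(iii) and the Leibniz rule. This gives
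$$\chi\partial^nF(U)\simeq DF(\tilde U)Z+\int_0^1\sum_jh_j\,DA_j(U)Z\,dp.$$
Since $U=\tilde U$ near $\operatorname{supp}Z$, the right side equals
$$DF(U)Z-\int_0^1\sum_j\big(A_j(U)-A_j(\tilde U)\big)\,\Lambda\big(D\Psi_j(U)Z\big)\,dp.$$
In the last integral, the first factor vanishes on $\Omega'$, while $\Lambda$ acts on a distribution supported in $\operatorname{supp}\chi$. Its $L^2$ norm is therefore at most $C\|Z\|_{-1}$. Thus $Z$ satisfies (B.2) with
$$\|G\|_{-a}+\|Z\|_{-1}\le C(1+\|\tilde U\|_m).$$
By (B.3), the right side is bounded in $L^2$ on compact subintervals of $I$.

*Step 2: Gain of one derivative.* Choose $\zeta\in C_c^\infty(I)$ with $0\le\zeta\le1$ and $\zeta=1$ on $I'$, and with $\zeta(0)=1$ in case (ii). Replacing $\zeta$ by a high power, we may assume that $|\zeta'|\le C\zeta^{1-a}$.

For small $\varepsilon$, the function $Y=\zeta S_\varepsilon Z$ satisfies the hypotheses of Lemma B.1 with forcing
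$$\zeta S_\varepsilon G+\zeta[S_\varepsilon,DF(U)]Z+\zeta'S_\varepsilon Z.$$
The first two terms are bounded in $L^2_tX^{-a}$ by Step 1 and Lemma A.1(iii). The third satisfies
$$\|\zeta'S_\varepsilon Z\|_{-a}\le C\|Y\|_0^{1-a}\|Z\|_{-1}^a,$$
so Young's inequality absorbs it. Letting $\varepsilon\to0$, we obtain
$$\mathcal P(\zeta(0)Z(0))+c\int\zeta^2\|Z\|_0^2\,dt\le C.\tag{B.5}$$
In case (ii), this proves (3.1) for the current $m$.

The first term of (B.5) vanishes in case (i), and is at least $-C\|U_0\|_{m+1}^2$ in case (ii). Summing over the coordinate directions gives the integral bound in (B.3) for $m+1$, for every cutoff. Applying that bound with the cutoff $\eta$, we see from (B.4) and (A.6) that $\chi\dot U$ is bounded in $L^2(I';X^m)$. This bounds $\sup_{I'}\|\chi U\|_m$ and completes the induction. ∎

**Proof of Theorem 3.2.** Let $K\in\mathbb N$, and let $\Omega$ range over a countable base of balls. Let $E_{K,\Omega}\subset\mathcal S$ consist of the data of regular solutions of size $K$ on $[0,1/K]$ with $M^2\ge\kappa+1/K$ on $[0,1/K]\times\Omega$. By continuity of $M$, these sets cover the set in the theorem. It suffices to show that each is nowhere dense.

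Otherwise, the closure of some $E_{K,\Omega}$ contains a set $\{U_0\in\mathcal S:\|U_0-U_*\|_m<2\delta\}$ with $m\ge m_0$. Fix a nonzero $\chi\in C_c^\infty(\Omega)$. By continuity, (3.1) holds on this whole set with one constant. For large $N$, the set contains
$$U_*+\delta\langle N\rangle^{-m}\big(\cos Nx_1,\ \langle N\rangle^{-a}\cos Nx_1\big).$$
For this state, the left side of (3.1) equals
$$\delta^2N^{2-a}\Big(\frac12\int\chi^2+o(1)\Big)+O(N).$$
Since $a<1$, this tends to infinity, a contradiction. ∎

### B.3 The Gevrey threshold

We use the following form of Nishida's theorem [16]. Let $(E_\sigma)_{0<\sigma\le\sigma_0}$ be Banach spaces, with inclusions $E_\sigma\subset E_{\sigma'}$ of norm at most one for $\sigma'<\sigma$. Suppose that, for all $\sigma'<\sigma$, the map $\mathcal F$ is continuous from $\mathbb R\times\{\|u\|_{E_\sigma}<R\}$ to $E_{\sigma'}$ and satisfies
$$\|\mathcal F(t,u)-\mathcal F(t,v)\|_{E_{\sigma'}}\le\frac C{\sigma-\sigma'}\|u-v\|_{E_\sigma},\qquad\|\mathcal F(t,0)\|_{E_{\sigma_0}}\le C.$$
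Then $\dot u=\mathcal F(t,u)$, $u(0)=0$, has a $C^1$ solution with $\|u(t)\|_{E_\sigma}<R$ for $|t|<c(\sigma_0-\sigma)$. The constant $c>0$ depends only on $C$, $R$ and $\sigma_0$.

**Proof of Theorem 3.3(i).** Let $E_\sigma$ have norm $\|\cdot\|_{m_0,\phi}$ with $\phi(k)=\sigma|k|^a$. Choose $\sigma_0$ so small that $U_0$, $f$ and $\log\rho_0$ have finite weighted norms of every order. On a small ball $\|U-U_0\|_{E_\sigma}<R$, the series for $\log(1+(\rho-\rho_0)/\rho_0)$ bounds $|\log\rho|_{s_0,\phi}$ uniformly in $\sigma$. Estimate (A.7) and the inequality
$$\langle k\rangle^ae^{-(\sigma-\sigma')|k|^a}\le\frac C{\sigma-\sigma'}$$
verify Nishida's hypotheses for $u=U-U_0$. ∎

**Proof of Theorem 3.3(ii).** Shrink $T$ so that $M^2-\kappa$ has a positive lower bound on $[-T,T]\times\mathbb T^d$. By Proposition 3.1(i) with $\chi=1$, we may shrink $T$ again and assume that $U$ is smooth. Put $m=m_0$ and
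$$\phi(t,k)=\lambda(T^2-t^2)\min(|k|,N)^a,\qquad\Theta(\lambda)=\sup_{|t|\le T}\big(\|U\|_{m-1,\phi}+|\log\rho|_{s_0,\phi}\big).$$
For each $N$, the function $\Theta$ is continuous, and $\Theta(0)$ does not depend on $N$. We take $\lambda$ small enough that the weighted norms of $f$ are bounded uniformly in $N$.

Assume that $\Theta(\lambda)\le\Theta(0)+1$. The constants below are then independent of $\lambda$ and $N$. The function $Z=e^{\phi(D)}\partial^{m+1}U$ satisfies (B.2) with
$$G=\dot\phi(D)Z+[e^{\phi(D)},DF(U)]\partial^{m+1}U+e^{\phi(D)}\big(R_{m+1}(U)-(0,\partial^{m+1}f)\big).$$
By Lemma A.1(ii) and (A.6),
$$\|G\|_{-a}\le C\lambda\|Z\|_0+C(1+\|U\|_{m,\phi}).$$
The weight vanishes at $t=\pm T$, so the boundary terms in Lemma B.1 are bounded. Hence
$$\int\|U\|_{m+1,\phi}^2\,dt\le C+C\lambda^2\int\|U\|_{m+1,\phi}^2\,dt+C\int\|U\|_{m,\phi}^2\,dt.$$
Since $\|U\|_{m,\phi}^2\le\Theta(\lambda)\|U\|_{m+1,\phi}$, the left side is bounded for small $\lambda$.

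By (A.6), $\|\partial_t(e^{\phi(D)}U)\|_m\le C(1+\|U\|_{m+1,\phi})$. Integrating from $-T$ bounds $\sup_t\|U\|_{m,\phi}$. The identity $\nabla\log\rho=\rho^{-1}\nabla\rho$ then bounds $\sup_t|\log\rho|_{s_0+1,\phi}$. Finally, $e^\phi\le1+C\lambda\langle k\rangle e^\phi$ gives
$$\Theta(\lambda)\le\Theta(0)+C\lambda.$$
By continuity, the assumption on $\Theta$ persists up to some $\lambda_0>0$ independent of $N$. Take $t=0$ and $\lambda=\lambda_0$, and let $N\to\infty$. ∎

### B.4 Crossing from rest

**Proof of Lemma 4.1.** Test with the real and imaginary parts of $\varphi=e^{ix_1}$, and add the two inequalities. Since $\theta(s,t)\le(s+t)/2$ and $\int|\varphi(x)-\varphi(y)|^2J(x,dy)=2$, we get $\lambda_1v\le1$, where $v=\operatorname{Var}_\pi\varphi=1-|\mathbb E_\pi\varphi|^2$. Integration by parts and Cauchy–Schwarz give
$$1-v=\Big|\int(\varphi-\mathbb E_\pi\varphi)\,\partial_{x_1}\pi\Big|^2\le v\beta^2\int(\partial_{x_1}V)^2\pi=v\beta\int(\partial_{x_1}^2V)\,\pi.$$
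Thus $1/v\le1+\beta\|\partial_{x_1}^2V\|_\infty$. ∎

**Proof of Theorem 4.1.** Put $b_\beta(t)=\beta\int_0^te^{-\gamma s}ds$ and write
$$U=\big(\rho_*+u_1,\ -b_\beta(t)V+e^{-\gamma t}u_2\big).$$
Then (2.1) becomes $\dot u=(F_1(U),e^{\gamma t}F_2(U))$ with $u(0)=0$. The coefficients $b_\beta$ and $e^{\pm\gamma t}$ are bounded on $[0,\tau_1/\beta]$, uniformly for large $\beta$. Extend them continuously by constants outside this interval.

The proof of Theorem 3.3(i) now applies with constants independent of $\beta$. It gives a solution on a fixed time interval with $\|\dot u\|_{E_\sigma}\le C$ for some $\sigma>0$. Hence $\|u\|_{E_\sigma}=O(1/\beta)$ on $[0,\tau_1/\beta]$. Also $b_\beta(\tau/\beta)\to b(\tau)$ uniformly. The remaining claims follow because $M[\rho_*,-bV]=b\mu$ and $b$ increases strictly to $1/\bar\gamma\in(0,\infty]$. ∎

### B.5 Instability across the transition

**Proof of Theorem 4.2.** We use the time $\tau=\beta t$ and put $\epsilon_\beta=\gamma/\beta$, so that
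$$U'=-(0,V)+\beta^{-1}F(U)-\epsilon_\beta(0,\Phi).$$
Let $\bar U(\tau)=(\rho_*,-\tau V)$ and $\mathcal O=\{U_0\in\mathcal S:\|U_0-\bar U(0)\|_{s_0}<\varepsilon\}$, where $\varepsilon$ will be chosen independently of $K$. Call a solution *admissible* if it starts in $\mathcal O$ and is regular of size $K$ for $0\le\tau\le\tau_1$. For $\beta\ge\beta_0(K)$, every admissible solution satisfies
$$\|U-\bar U\|_{s_0}+\|U'-\bar U'\|_{s_0}\le2\varepsilon.\tag{B.6}$$
Fix $\tau_0\in(1/\min\mu,\tau_1)$. For small $\varepsilon$, all states in $\mathcal O$ are subcritical, and admissible solutions have $M^2\ge1+c$ on the whole torus for $\tau$ in a fixed neighborhood of $\tau_0$.

*Step 1: An estimate through the transition.* With $L,B,Q'$ evaluated at $(\rho_*,V)$,
$$\mathcal Q_{\bar U}(W)=\langle L\psi,\psi\rangle+\int\frac{1-\tau^2\mu^2}{\rho_*}\,r^2-2\tau\langle Br,\psi\rangle+\tau^2\langle Q'r,r\rangle.$$
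In $\tau_1^{-1}\mathcal Q_{\bar U}-\partial_\tau\mathcal Q_{\bar U}$, the coefficient of $r^2/\rho_*$ is
$$\tau_1^{-1}+\mu^2(2\tau-\tau^2/\tau_1)\ge\tau_1^{-1}.$$
By (A.5), this form is at least $c\|W\|_0^2-C\|W\|_{-1}^2$. For small $\varepsilon$, (B.6) gives the same bound, with a smaller $c$, for the averaged form $\mathcal Q$ of any two admissible solutions. This fixes $\varepsilon$.

Let $W$ be the difference of these two solutions. For large $\beta$, (A.8) and Lemma A.1(i) give
$$\frac d{d\tau}\big(e^{-\tau/\tau_1}\mathcal Q(W)\big)\le-c\|W\|_0^2+C\|W\|_{-1}^2,\qquad\|W'\|_{-1}\le C(\beta^{-1}+\epsilon_\beta)\|W\|_0.$$
The second inequality implies
$$\sup_{[0,\tau_0]}\|W\|_{-1}^2\le2\|W(0)\|_0^2+C(\beta^{-1}+\epsilon_\beta)^2\int_0^{\tau_0}\|W\|_0^2\,d\tau.$$
Integrate the first inequality and absorb the small term. After increasing $\beta_0$, we obtain
$$\sup_{[0,\tau_0]}\|W\|_{-1}^2+\int_0^{\tau_0}\|W\|_0^2\,d\tau\le C\big(\|W(0)\|_0^2+\|W(\tau_0)\|_0^2\big).\tag{B.7}$$

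From now on $\beta$ is fixed. Suppose that the data of admissible solutions are dense in a set $\{U_0\in\mathcal S:\|U_0-U_*\|_m<R\}$ with $m\ge0$. For small $\delta>0$, put $n=\lfloor\delta^{-1/(m+11)}\rfloor$.

*Step 2: Counting the final states.* By Proposition 3.1(i), the states $U(\tau_0)$ of admissible solutions form a bounded subset of $X^j$ for every $j$. Frequencies above $C_j\delta^{-2/j}$ contribute at most $\delta^2/4$ to their $X^0$ norms. Covering the remaining finite-dimensional ball, we divide these states into at most
$$\exp\big(C_j'\,\delta^{-2d/j}\log(1/\delta)\big)$$
classes of $X^0$-diameter at most $\delta^2$. Take $j>2d(m+11)$. For small $\delta$, there are fewer than $2^n$ classes.

*Step 3: A triangle of nonzero symplectic area.* For $(u,v)\in\{0,1\}^n\times\{0,1\}^n$, consider the state
$$U_*+\delta\sum_{k=1}^n(u_k,v_k)\cos kx_1.$$
Its $X^m$-distance from $U_*$ is at most $C\delta n^{m+2}$, which tends to zero. For each of these $4^n$ states, choose an admissible solution starting within $\delta^2$ of it in $X^0$. More than $2^n$ of the labels $(u,v)$ lead to the same class at time $\tau_0$.

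An affine subspace of dimension at most $n$ contains at most $2^n$ vertices of the cube, since it projects injectively onto at most $n$ coordinates. The differences between these labels and a fixed one therefore span a subspace of $\mathbb R^{2n}$ of dimension greater than $n$. The standard symplectic form cannot vanish on that subspace, so it takes a nonzero integer value on two of the differences.

We obtain admissible solutions $U^0,U^1,U^2$ whose differences $W_i=U^i-U^0$, $i=1,2$, satisfy
$$\|W_i(0)\|_0\le Cn^2\delta,\qquad\|W_i(\tau_0)\|_0\le\delta^2,\qquad|\omega(W_1(0),W_2(0))|\ge\tfrac12\delta^2-Cn^2\delta^3.\tag{B.8}$$

*Step 4: Evolution of the area.* Put $\mathcal Q_i=\int_0^1\mathcal Q_{U^0+sW_i}\,ds$. Since these forms are symmetric,
$$\Big(\frac d{d\tau}+\epsilon_\beta\Big)\omega(W_1,W_2)=\beta^{-1}(\mathcal Q_1-\mathcal Q_2)(W_1,W_2).$$
The right side is bounded in absolute value by $C\|W_1-W_2\|_{s_0}\|W_1\|_0\|W_2\|_0$. By (B.7), (B.8) and the size bound,
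$$\|W_i\|_{s_0}^2\le\|W_i\|_{-1}\|W_i\|_{2s_0+1}\le Cn^2\delta,\qquad\int_0^{\tau_0}\|W_i\|_0^2\,d\tau\le Cn^4\delta^2.$$
At time $\tau_0$ we have $|\omega(W_1,W_2)|\le\delta^4$. Integrating backwards gives
$$|\omega(W_1(0),W_2(0))|\le C\delta^4+Cn^5\delta^{5/2}=o(\delta^2),$$
because $n^5\le\delta^{-5/11}$. This contradicts (B.8) for small $\delta$. ∎
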